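\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ground}{\Omega}
\newcommand{\independence}{\mathcal{I}}
\newcommand{\sol}{A^\mathrm{sol}}
\newcommand{\opt}{A^\star}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{Tight Bounds for Resilient Submodular Maximization\\
with an Uncertain Number of Removals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In resilient submodular maximization, a planner selects an independent set of a
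matroid, an adversary deletes up to $\alpha$ of the selected elements, and the
planner receives the value of what is left.
The problem goes back to \citet{krause2008} and models, for instance, teams of
robots whose sensors come under attack~\citep{zhou2019}.
\citet{tzoumas2018} combine $\alpha$ \emph{bait} elements of large individual
value with a greedy remainder.
\citet{corah2021} showed that choosing every element by its individual value
achieves the better ratio $1-\nu$, where $\nu$ is the \emph{curvature} of the
objective, and remarked that other methods may be preferable when the number of
removals is uncertain.
Bounds of this kind remain in use~\citep{hwang2026}.
However, $1-\nu$ vanishes for a coverage objective as soon as the footprint of
one action is covered by the other available actions.

This note determines what can be guaranteed with no assumption on curvature once
we distinguish the number $\alpha$ of removals that occur from the number
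$\beta$ that the benchmark must withstand.
The answer is $\min\{1-1/e,\ 1-\alpha/\beta\}$.
Much of this guarantee is attainable without knowing either number.

Throughout, $f:2^\ground\to\real$ is normalized, monotonic, and submodular, and
$(\ground,\independence)$ is a matroid of rank $k$ on $n$ elements.
Both are given by oracles.\footnote{%
  We write $f(x)$ for $f(\{x\})$ and $A-a+x$ for $(A\setminus\{a\})\cup\{x\}$.
  Elements with $f(x)=0$ never affect an objective value, so we assume that
  there are none.
}

\begin{definition}[Curvature~\citep{conforti1984}]
  The function $f$ has curvature at most $\nu\in[0,1]$ if
  \begin{align}
    f(\ground)-f(\ground-x)\geq(1-\nu)f(x)
    \quad\mbox{for all } x\in\ground.
    \label{eq:curvature}
  \end{align}
  In particular, $\nu=1$ imposes no restriction.
\end{definition}

\begin{problem}[Resilient maximization with a margin]
  \label{problem:margin}
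  Define
  \begin{align}
    f_\alpha(A)=\min_{B\subseteq A,\ |B|\leq\alpha}f(A\setminus B),
    \qquad
    \OPT_\alpha=\max_{A\in\independence}f_\alpha(A).
  \end{align}
  For integers $0\leq\alpha\leq\beta$ with $\beta\geq1$, find
  $A\in\independence$ such that $f_\alpha(A)\geq\rho\,\OPT_\beta$, with the
  ratio $\rho$ as large as possible.
\end{problem}

\noindent
The case $\alpha=\beta$ is the usual problem.
For $\alpha<\beta$ the benchmark is weaker than $\OPT_\alpha$.
It is the value that an optimal planner could promise knowing only that at most
$\beta$ removals will occur.
Up to a factor $1-\epsilon$, we obtain the following for every matroid and every
objective.
\begin{enumerate}
  \item \emph{If $\beta$ is known,} a polynomial-time algorithm finds one
    solution with ratio $\min\{1-1/e,\ 1-\alpha/\beta\}$ for all
    $\alpha\leq\beta$ (Theorem~\ref{thm:known}).
    A margin of a factor $e$ thus restores the ratio available for
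    maximization without an adversary.
    For every value of $\alpha/\beta$, a better ratio requires exponentially
    many queries (Theorem~\ref{thm:hardness}).
  \item \emph{If nothing is known,} a deterministic polynomial-time algorithm
    finds one solution with ratio $\min\{1/2,\ 1-\alpha/\beta\}$ for all pairs
    $\alpha\leq\beta$ at once (Theorem~\ref{thm:unknown}).
    For example, $f_\alpha(A)\geq\frac12\OPT_{2\alpha}$ for every $\alpha$.
    This curve cannot be raised at any point without being lowered at another
    (Theorem~\ref{thm:hardness} and Proposition~\ref{prop:half}).
  \item \emph{If $\alpha$ is random,} with any nonincreasing probability mass
    function on $\{0,1,\dots\}$, the same solution satisfies
    $\E f_\alpha(A)\geq\frac13\E\,\OPT_\alpha$ (Corollary~\ref{cor:random}).
    Here there is no margin, and the benchmark even knows $\alpha$ in advance.
\end{enumerate}
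With curvature at most $\nu$, the first two ratios become
$\min\{1-\nu/e,\ 2-\nu-\alpha/\beta\}$ and
$\min\{1/(1+\nu),\ 1-\nu\alpha/\beta\}$.
Both reduce to the bound of \citet{corah2021} at $\alpha=\beta$.

Earlier constant ratios without curvature concern cardinality constraints.
\citet{orlin2018} obtain $1-1/e-\epsilon$ for constant $\alpha$ and large $k$,
and \citet{bogunovic2017} obtain $0.387$ for $\alpha$ up to
$k/\mathrm{polylog}(k)$.
For general matroids, the guarantees without curvature that we know of have order
$\max\{1/(\alpha+1),\ 1/(k-\alpha)\}$~\citep{orlin2018,tzoumas2018}.
A margin does not by itself give the algorithms of \citet{corah2021} and
\citet{tzoumas2018} a constant ratio.\footnote{%
  Consider area coverage with $k\gg\beta$ selections.
  Given $k$ copies of a region of area $2$ and $k$ disjoint unit regions, the
  first algorithm obtains $2$ while $\OPT_\beta\geq k-\beta$.
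  For the second, take $\beta$ copies of a region of area $2$, $\alpha$ disjoint
  unit regions, $k$ equal pieces that partition those unit regions, and $k$
  negligible patches elsewhere.
  Run for $\beta$ removals, it selects the copies, the unit regions, and then
  patches.
  Removing the unit regions leaves about $2$, while
  $\OPT_\beta\geq\alpha(1-\beta/k)$.
}
Other bicriteria results enlarge the solution beyond the constraint and, when
applied here, enumerate all attacks~\citep{krause2008,torrico2017}.
Our solutions are always feasible.
Comparison against a benchmark with a different budget is familiar from
paging~\citep{sleator1985} and, for the attacker's problem, from
interdiction~\citep{chestnut2017}.

The main idea is to choose the bait differently.
We select elements that can divide their \emph{joint} value into large, nearly
equal shares.
When the smallest share can grow no further, no element that might later be added
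can claim much more than one share.
Each removal then costs about one share, wherever it falls, and the rest of the
solution can be optimized as though there were no adversary.

\section{Approach}

Write $y(S)=\sum_{x\in S}y_x$.
A \emph{share vector} is a vector $y\in\real_{\geq0}^\ground$ such that
\begin{align}
  y(S)\leq f(S)\quad\mbox{for all } S\subseteq\ground,
  \label{eq:shares}
\end{align}
that is, a point of the polymatroid of $f$~\citep{edmonds1970}.
Whichever elements survive an attack are worth at least the sum of their shares.

Both algorithms maintain an independent set $A$ and a share vector $y$ with
support $A$.
Initially each element of $A$ has share $f_{\min}/k$, where
$f_{\min}=\min_x f(x)$, and this satisfies \eqref{eq:shares}.
Fix $\epsilon\in(0,1)$, and let $\delta=\epsilon/2$.

\begin{definition}[Raise]
  A \emph{candidate} for $a\in A$ is either $a$ itself or an element $x\notin A$
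  with $A-a+x\in\independence$.
  To \emph{raise} $a$ to a candidate $x$ is to replace $A$ by $A-a+x$ and $y$ by
  \begin{align}
    y'=y-y_a\mathbf{1}_a+(1+\delta)y_a\mathbf{1}_x,
    \label{eq:raise}
  \end{align}
  where $\mathbf{1}_x$ is the unit vector of $x$.
  The raise is \emph{allowed} if $y'$ is a share vector.
  The element $a$ is \emph{blocked} if none of its raises is allowed.
\end{definition}

\noindent
The \emph{residual} value of a set $X$ is what it can claim after the other
elements have received their shares:\footnote{%
  This is the reduced game of \citet{davis1965}.
  Raising the smallest shares first is modeled on the lexicographically optimal
  base of \citet{fujishige1980}, except that here the support moves through the
  matroid as the shares grow.
}
\begin{align}
  r_y(X)=\min_{S\subseteq\ground\setminus X}\ \bigl[f(X\cup S)-y(S)\bigr].
  \label{eq:residual}
\end{align}

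Algorithm~\ref{alg:known} takes $\beta$ as input and keeps the two stages of
\citet{tzoumas2018}.
We assume $1\leq\beta<k$, since $\OPT_\beta=0$ for $\beta\geq k$.
Line~\ref{line:complete} calls the method of \citet{sviridenko2017} in a way that
we specify in the analysis.
Algorithm~\ref{alg:unknown} takes no number of removals as input and applies
raises to a whole base.

\begin{algorithm}[h!]
  \caption{Balanced bait, for known $\beta$}\label{alg:known}
  \begin{algorithmic}[1]
    \State $A\gets$ any independent set of size $\beta$, with shares
      $f_{\min}/k$
    \State $a\gets$ an element of $A$ with least share
    \While{$a$ is not blocked}
      \State apply an allowed raise to $a$
      \State $a\gets$ an element of $A$ with least share
    \EndWhile
    \State $X\gets$ an approximate maximizer of $r_y$ over sets
      $X\subseteq\ground\setminus A$ such that $A\cup X$ is a base
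      \label{line:complete}
    \State \Return $\sol=A\cup X$
  \end{algorithmic}
\end{algorithm}

\begin{algorithm}[h!]
  \caption{Balanced base, for unknown $\alpha$ and $\beta$}\label{alg:unknown}
  \begin{algorithmic}[1]
    \State $A\gets$ any base, with shares $f_{\min}/k$
    \While{some element of $A$ is not blocked}
      \State $a\gets$ an element with least share among those that are not
        blocked
      \State apply an allowed raise to $a$
    \EndWhile
    \State \Return $\sol=A$
  \end{algorithmic}
\end{algorithm}

No share can exceed $f_{\max}=\max_x f(x)$, so each algorithm makes at most
$k\log_{1+\delta}(kf_{\max}/f_{\min})$ raises.
Testing a raise and evaluating \eqref{eq:residual} are unconstrained submodular
minimization problems, which take polynomial time~\citep{schrijver2000}.
For fixed $\epsilon$, both algorithms therefore run in time polynomial in $n$ and
the encoding length of the values of $f$, whatever the number of removals.
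Neither computes a worst-case attack of a given size.

\section{Analysis}

The function $f_\beta$ is monotonic, so $\OPT_\beta$ is attained by a base, which
we call $\opt$.
The only property of $\opt$ that we use is
\begin{align}
  f(O)\geq\OPT_\beta
  \quad\mbox{for all } O\subseteq\opt \mbox{ with } |O|=k-\beta.
  \label{eq:optimal}
\end{align}
As in \citet{sviridenko2017}, we split off a linear part of the objective:
\begin{align}
  \ell(S)=(1-\nu)\sum_{x\in S}f(x),\qquad g=f-\ell.
\end{align}
Then $g$ is normalized and submodular, and it is monotonic by
\eqref{eq:curvature}.
Subadditivity of $f$ gives $\ell(S)\geq(1-\nu)f(S)$.
When $\nu=1$, we simply have $\ell=0$ and $g=f$.

\begin{lemma}[Residual values]
  \label{lem:residual}
  Let $y$ be a share vector with support $A\in\independence$, and let
  $q=r_y-\ell$.
  \begin{enumerate}
    \item[(a)] The functions $q$ and $r_y$ are normalized, monotonic, and
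      submodular.
    \item[(b)] For every $X\subseteq\ground$, we have
      $q(X)\geq g(X)-\nu y(\ground)$.
    \item[(c)] If $a\in A$ is blocked and $x$ is a candidate for $a$, then
      $r_y(x)<(1+\delta)y_a$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We have $r_y(\emptyset)=0$ by \eqref{eq:shares}.
  Write $r_y(X)=y(X)+\min_{T\supseteq X}[f(T)-y(T)]$.
  If $T$ and $T'$ attain this minimum for $X$ and $X'$, then $T\cup T'$ and
  $T\cap T'$ are feasible for $X\cup X'$ and $X\cap X'$.
  Submodularity of $f-y$ therefore gives submodularity of $r_y$, and hence of
  $q$.
  Next,
  \begin{align}
    q(X)=\min_{S\subseteq\ground\setminus X}\
    \bigl[g(X\cup S)+\ell(S)-y(S)\bigr].
    \label{eq:q}
  \end{align}
  Enlarging $X$ leaves fewer choices of $S$ and does not decrease
  $g(X\cup S)$.
  So $q$ is monotonic, as is $r_y=q+\ell$, which proves (a).

  Since $y_x\leq f(x)$ for each $x$, we have
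  $\ell(S)-y(S)\geq-\nu y(S)\geq-\nu y(\ground)$.
  Substituting this and $g(X\cup S)\geq g(X)$ into \eqref{eq:q} proves (b).

  For (c), the vector $y'$ in \eqref{eq:raise} has $y'(T)>f(T)$ for some $T$.
  Because $y'\leq y$ in every coordinate other than $x$, the set $T$ contains
  $x$, and
  $f(T)<y'(T)\leq y(T-x)+(1+\delta)y_a$.
  Now take $S=T-x$ in \eqref{eq:residual}.
\end{proof}

For line~\ref{line:complete} of Alg.~\ref{alg:known} we use
\citep[Theorem~3.1]{sviridenko2017}.
Given a matroid, a nonnegative monotonic submodular function $q$, a linear
function $\ell$, and $\delta>0$, it provides a randomized polynomial-time
algorithm that with high probability returns a base $X'$ such that
\begin{align}
  q(X')+\ell(X')\geq(1-1/e)\,q(O)+\ell(O)
  -\delta\max_x\max\{q(x),|\ell(x)|\}
\end{align}
for every base $O$.
Apply this to the functions in Lemma~\ref{lem:residual} and to the matroid
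obtained by contracting $A$ and deleting loops.
The error term is at most $\delta\max_x r_y(x)$, where $x$ ranges over the
elements of that matroid.
Let $X$ be the better, under $r_y$, of $X'$ and any base containing an element
that attains this maximum.
Then
\begin{align}
  (1+\delta)\,r_y(X)\geq\ell(O)+(1-1/e)\,q(O)
  \label{eq:completion}
\end{align}
for every $O\subseteq\ground\setminus A$ such that $A\cup O$ is a base.

This brings us to the first guarantee.

\begin{theorem}[Known $\beta$]
  \label{thm:known}
  With high probability, Alg.~\ref{alg:known} returns a base that satisfies
  \begin{align}
    f_\alpha(\sol)\geq(1-\epsilon)
    \min\Bigl\{1-\frac{\nu}{e},\ 2-\nu-\frac{\alpha}{\beta}\Bigr\}\,\OPT_\beta
    \quad\mbox{for all } 0\leq\alpha\leq\beta.
    \label{eq:known}
  \end{align}
  For $\nu=1$ the minimum is $\min\{1-1/e,\ 1-\alpha/\beta\}$.
\end{theorem}
\begin{proof}
  Consider $A$, $y$, and the blocked element $a$ when the loop ends, and set
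  $t=(1+\delta)y_a$.
  The shares start out equal, and only a least share is ever raised, so every
  share on $A$ lies in $[t/(1+\delta),\,t]$.
  Each $x\in X$ has $A+x\in\independence$ and is therefore a candidate for $a$.
  Lemma~\ref{lem:residual}(c) gives
  \begin{align}
    r_y(x)<t\quad\mbox{for all } x\in X.
    \label{eq:small}
  \end{align}

  We first bound the damage from a removal $B$ with $|B|\leq\alpha$.
  Taking $S=A\setminus B$ in \eqref{eq:residual} gives
  $f(\sol\setminus B)\geq r_y(X\setminus B)+y(A\setminus B)$.
  The function $r_y$ is nonnegative and subadditive, so \eqref{eq:small} implies
  \begin{align}
    (1+\delta)f(\sol\setminus B)
    &\geq r_y(X\setminus B)+t\,|A\setminus B| \nonumber\\
    &\geq r_y(X)-t\,|B\cap X|+t\,(\beta-|B\cap A|) \nonumber\\
    &\geq r_y(X)+(\beta-\alpha)\,t.
    \label{eq:damage}
  \end{align}

  We next bound $r_y(X)$.
  Write $V=\OPT_\beta$ and $c=\beta t$, so that $y(\ground)\leq c$.
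  By matroid augmentation, some $O\subseteq\opt\setminus A$ completes $A$ to a
  base.
  It has $k-\beta$ elements, so $f(O)\geq V$ by \eqref{eq:optimal}, and hence
  $\ell(O)\geq(1-\nu)V$.
  Parts (a) and (b) of Lemma~\ref{lem:residual} give
  $q(O)\geq(V-\ell(O)-\nu c)^+$, where $u^+=\max\{u,0\}$.
  The map $p\mapsto p+(1-1/e)(V-p-\nu c)^+$ is nondecreasing, so
  \eqref{eq:completion} yields
  \begin{align}
    (1+\delta)\,r_y(X)\geq(1-\nu)V+(1-1/e)\,\nu\,(V-c)^+.
    \label{eq:remainder}
  \end{align}

  Combining \eqref{eq:damage} and \eqref{eq:remainder}, and using
  $(V-c)^++c\geq V$,
  \begin{align}
    (1+\delta)^2f_\alpha(\sol)
    &\geq(1-\nu)V+(1-1/e)\,\nu\,(V-c)^++(1-\alpha/\beta)\,c \nonumber\\
    &\geq\bigl(1-\nu+\min\{(1-1/e)\nu,\ 1-\alpha/\beta\}\bigr)V.
  \end{align}
  Since $(1+\delta)^{-2}\geq1-\epsilon$, this proves \eqref{eq:known}.
\end{proof}

We turn to Alg.~\ref{alg:unknown}.
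Let $z_1\geq\dots\geq z_k$ be its final shares, let $z_i=0$ for $i>k$, and write
$Z_j=\sum_{i>j}z_i$.
By \eqref{eq:shares},
\begin{align}
  f_\alpha(\sol)\geq Z_\alpha\quad\mbox{for all }\alpha\geq0.
  \label{eq:tail}
\end{align}
The same $k$ numbers bound the optimal value from above at every attack size.

\begin{lemma}[Bounds on the optimum]
  \label{lem:upper}
  For every integer $\beta\geq0$,
  \begin{align}
    \OPT_\beta&\leq(1+\delta)\bigl[(1+\nu)Z_\beta+\nu\beta z_{\beta+1}\bigr],
    \label{eq:upper_one}\\
    (1-\nu)\,\OPT_\beta&\leq(1+\delta)Z_\beta.
    \label{eq:upper_two}
  \end{align}
\end{lemma}
\begin{proof}
  We may assume $\beta<k$.
  Set $s=z_{\beta+1}$.
  Let $(A,y)$ be the state just before the algorithm first raises an element
  whose share exceeds $s$, or the final state if this never happens.
  By the selection rule, every element of $A$ with share at most $s$ is blocked.
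  All earlier raises applied to shares of at most $s$, so no share exceeds
  $(1+\delta)s$.

  Regard the solution as $k$ slots, where raising $a$ to $x$ puts $x$ in the
  slot of $a$.
  The share of a slot never decreases.
  Let $W\subseteq A$ be the current occupants of the $k-\beta$ slots whose final
  shares are $z_{\beta+1},\dots,z_k$.
  Then every element of $W$ is blocked, and
  \begin{align}
    y(W)\leq Z_\beta,\qquad y(\ground)\leq Z_\beta+(1+\delta)\beta s.
    \label{eq:snapshot}
  \end{align}

  Following \citet{corah2021}, we transfer a removal from $A$ to $\opt$ by
  exchange.
  By \citep[Theorem~1]{brualdi1969}, there is a bijection $\pi:A\to\opt$ such
  that $A-a+\pi(a)$ is a base for each $a\in A$.
  In particular, $\pi(a)$ is a candidate for $a$.
  The set $O=\pi(W)$ has $f(O)\geq\OPT_\beta$ by \eqref{eq:optimal}.
  Subadditivity and Lemma~\ref{lem:residual}(c) give
  \begin{align}
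    r_y(O)\leq\sum_{a\in W}r_y(\pi(a))\leq(1+\delta)\,y(W)
    \leq(1+\delta)Z_\beta.
    \label{eq:exchange}
  \end{align}
  Lemma~\ref{lem:residual}(b) gives $r_y(O)\geq f(O)-\nu y(\ground)$, which
  proves \eqref{eq:upper_one} together with \eqref{eq:snapshot} and
  \eqref{eq:exchange}.
  Finally, $r_y(O)\geq\ell(O)\geq(1-\nu)f(O)$ and \eqref{eq:exchange} prove
  \eqref{eq:upper_two}.
\end{proof}

\begin{theorem}[Unknown $\alpha$ and $\beta$]
  \label{thm:unknown}
  Algorithm~\ref{alg:unknown} returns a single base that satisfies
  \begin{align}
    f_\alpha(\sol)\geq(1-\epsilon)
    \min\Bigl\{\frac{1}{1+\nu},\ 1-\frac{\nu\alpha}{\beta}\Bigr\}\,\OPT_\beta
  \end{align}
  for all integers $0\leq\alpha\leq\beta$, where $0/0$ is read as $0$.
  For $\nu=1$ the minimum is $\min\{1/2,\ 1-\alpha/\beta\}$.
\end{theorem}
\begin{proof}
  Write $\theta=\alpha/\beta$, $c=\beta z_{\beta+1}$, and
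  $V=\OPT_\beta/(1+\delta)$.
  By \eqref{eq:tail} and the ordering of the shares,
  \begin{align}
    f_\alpha(\sol)\geq Z_\beta+(\beta-\alpha)z_{\beta+1}
    =Z_\beta+(1-\theta)c.
  \end{align}
  Lemma~\ref{lem:upper} states that $(1+\nu)Z_\beta+\nu c\geq V$ and
  $Z_\beta\geq(1-\nu)V$.
  If $1-\theta\geq\nu/(1+\nu)$, the first inequality gives
  $Z_\beta+(1-\theta)c\geq V/(1+\nu)$.
  Otherwise $\nu>0$, and $\mu=(1-\theta)/\nu$ satisfies $0\leq\mu<1/(1+\nu)$.
  Adding the two inequalities with weights $\mu$ and $1-(1+\nu)\mu$ gives
  \begin{align}
    Z_\beta+(1-\theta)c\geq(1-\nu+\nu^2\mu)V=(1-\nu\theta)V.
  \end{align}
  The theorem follows because $V\geq(1-\epsilon)\OPT_\beta$.
\end{proof}

Averaging Lemma~\ref{lem:upper} over the attack size removes the need for a
margin.
In the next statement only the size is random.
The adversary still sees the solution and removes the worst set of that size.

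\begin{corollary}[Random number of removals]
  \label{cor:random}
  Let $\alpha$ be a random nonnegative integer such that
  $j\Pr[\alpha=j]\leq\kappa\Pr[\alpha\leq j]$ for all $j$.
  The output of Alg.~\ref{alg:unknown} satisfies
  \begin{align}
    \E f_\alpha(\sol)\geq\frac{1-\epsilon}{1+\nu+\kappa\nu}\ \E\,\OPT_\alpha.
  \end{align}
  If $\Pr[\alpha=j]$ is nonincreasing in $j\geq0$, as for a geometric
  distribution or a uniform distribution on $\{0,\dots,M\}$, we may take
  $\kappa=1$, and the ratio is at least $(1-\epsilon)/3$.
\end{corollary}
\begin{proof}
  We have
  \begin{align}
    \E[\alpha z_{\alpha+1}]=\sum_{j\geq0}z_{j+1}\,j\Pr[\alpha=j]
    \leq\kappa\sum_{j\geq0}z_{j+1}\Pr[\alpha\leq j]=\kappa\,\E Z_\alpha.
  \end{align}
  Take expectations in \eqref{eq:upper_one} with $\beta=\alpha$, and apply
  \eqref{eq:tail}.
\end{proof}

It remains to show how far these guarantees are optimal.
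Both of our query bounds draw a random objective that is likely to agree with a
fixed reference objective on any given set.
Fix the random bits of an algorithm and run it on the reference objective.
The resulting queries and output do not depend on the random objective, and the
algorithm produces the same output whenever the two objectives agree on those
queries.
The first construction is a nested version of the hidden-set functions of
\citet{goemans2009} and \citet{svitkina2011}.

\begin{lemma}[Hidden attacks]
  \label{lem:hidden}
  Let $2\leq L\leq m\leq k$ be integers, and let $\nu\in[0,1]$.
  There is a random objective $f$ with curvature at most $\nu$ on $n=2Lk$
  elements with the following property.
  Suppose that an algorithm makes at most $Q$ value queries and returns a set
  $A$ with $|A|\leq k$.
  With probability at least $1-(Q+2)Le^{-2m/L^2}$, there is a set $O$ of size
  $k$ such that, for all $0\leq\alpha\leq k$,
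  \begin{align}
    f_\alpha(A)&\leq(1-\nu)(k-\alpha)+\nu m\,(1-\alpha/k+3/L),
    \label{eq:hidden_alg}\\
    f_\alpha(O)&=(1-\nu)(k-\alpha)+\nu\min\{k-\alpha,\,m\}.
    \label{eq:hidden_opt}
  \end{align}
\end{lemma}
\begin{proof}
  Give each element an independent, uniformly random label in $\{1,\dots,L\}$,
  and let $R_j$ be the set of elements with label at most $j$.
  Put $d_0=0$ and $d_j=\min\{m,\,(j+1)m/L\}$ for $1\leq j\leq L$.
  Define
  \begin{align}
    h(S)=\min_{0\leq j\leq L}\bigl(d_j+|S\setminus R_j|\bigr),
    \qquad
    f(S)=(1-\nu)|S|+\nu h(S).
  \end{align}
  The function $h$ is the last term of the recursion $h_0=0$,
  $h_j(S)=\min\{d_j,\ h_{j-1}(S)+|S\cap(R_j\setminus R_{j-1})|\}$.
  Each step adds a nonnegative linear function and truncates at a nonnegative
  constant, so $h$ is normalized, monotonic, and submodular.
  Every singleton has $f(x)=1$, and every marginal gain of $f$ is at least
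  $1-\nu$, so \eqref{eq:curvature} holds.

  The reference objective has $\min\{|S|,m\}$ in place of $h(S)$.
  The terms $j=0$ and $j=L$ show that $h(S)\leq\min\{|S|,m\}$.
  For a query $S$, fix a set $S'$ of size $m$ that is contained in $S$ if
  $|S|\geq m$ and contains $S$ otherwise.
  If $h(S)<\min\{|S|,m\}$, then $|S'\cap R_j|>(j+1)m/L$ for some $1\leq j<L$.
  The mean of $|S'\cap R_j|$ is $jm/L$, so by Hoeffding's
  inequality~\citep{hoeffding1963} this happens with probability at most
  $Le^{-2m/L^2}$.

  Extend the output $A$ of the reference run to $k$ elements, which cannot
  decrease $f_\alpha(A)$.
  Except with probability $Le^{-2k/L^2}$, we have $|A\cap R_j|\geq(j-1)k/L$ for
  all $j$.
  Except with probability $e^{-k/L}$, at least $k$ elements have label $L$.
  These failure probabilities and those of the $Q$ queries sum to at most
  $(Q+2)Le^{-2m/L^2}$.

  Suppose that no failure occurs.
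  Given $\alpha$, let $j=\min\{L,\ \lceil L(1-\alpha/k)\rceil+1\}$.
  Then $|A\cap R_j|\geq k-\alpha$, so the adversary can leave a subset of $R_j$
  of size $k-\alpha$.
  On this subset $h$ is at most $d_j\leq m(1-\alpha/k+3/L)$, which proves
  \eqref{eq:hidden_alg}.
  Let $O$ consist of $k$ elements with label $L$.
  Every $S\subseteq O$ has $h(S)=\min\{|S|,m\}$, which proves
  \eqref{eq:hidden_opt}.
\end{proof}

\begin{theorem}[Limits of efficient algorithms]
  \label{thm:hardness}
  Fix $\nu\in[0,1]$, a rational $\theta\in[0,1]$, and $\epsilon>0$, and let
  \begin{align}
    U=\min\Bigl\{1-\frac{\nu}{e},\
    \inf_{0<\sigma<1}(1-\theta+\theta\sigma)
    \Bigl(\nu+\frac{1-\nu}{\sigma}\Bigr)\Bigr\}.
    \label{eq:limit}
  \end{align}
  There is a constant $\gamma>0$ such that, for infinitely many $n$, there are
  integers $\alpha,\beta$ with $\alpha/\beta=\theta$, a uniform matroid on $n$
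  elements, and a random objective with curvature at most $\nu$ for which the
  following holds.
  The output $A$ of any randomized algorithm that knows $\alpha$ and $\beta$ and
  makes at most $e^{\gamma n}$ value queries satisfies
  \begin{align}
    f_\alpha(A)<(U+\epsilon)\,\OPT_\beta
  \end{align}
  with probability at least $1-e^{-\gamma n}$.
\end{theorem}
\begin{proof}
  We treat the two terms of \eqref{eq:limit} separately.
  In both cases $L$ is a large constant and $k$ tends to infinity.

  For the second term, choose a rational $\sigma$ that attains the infimum to
  within $\epsilon/2$.
  Take $k$ such that $m=\sigma k$, $\beta=k-m$, and $\alpha=\theta\beta$ are
  integers, and apply Lemma~\ref{lem:hidden}.
  Equation \eqref{eq:hidden_opt} gives $\OPT_\beta\geq m$.
  Since $1-\alpha/k=1-\theta+\theta\sigma$, equation \eqref{eq:hidden_alg} gives
  \begin{align}
    \frac{f_\alpha(A)}{m}\leq
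    (1-\theta+\theta\sigma)\Bigl(\nu+\frac{1-\nu}{\sigma}\Bigr)+\frac3L.
  \end{align}
  Take $L>6/\epsilon$.
  As $m$ is proportional to $n$, the probability bound holds for small $\gamma$.

  The first term is the known limit for maximization without
  removals~\citep{nemhauser1978,sviridenko2017}.
  We check that it persists here, using a construction in the style of
  \citet{mirrokni2008}.
  Fix any $\alpha,\beta$ with $\alpha/\beta=\theta$.
  Let $k$ be a multiple of $L$, let $n=2L^2k$, and let $O$ be a uniformly random
  set of size $k$.
  Define $u(s)=e^{-s}$ on $[0,1/L]$, and extend $u$ to $[1/L,1]$ by its tangent
  line, $u(s)=e^{-1/L}(1+1/L-s)$.
  Set
  \begin{align}
    h(S)=k\min\Bigl\{1-\frac1L,\
    1-e^{-|S\setminus O|/k}\,u\bigl(|S\cap O|/k\bigr)\Bigr\},
    \qquad
    f(S)=(1-\nu)|S|+\nu h(S).
  \end{align}
  Both factors of the product are nonnegative, nonincreasing, and convex in
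  their respective counts.
  All second differences of the product are therefore nonnegative, and $h$ is
  normalized, monotonic, and submodular.
  Also $f(x)\leq1$ for each $x$, so \eqref{eq:curvature} holds.

  The reference objective has $k\min\{1-1/L,\ 1-e^{-|S|/k}\}$ in place of
  $h(S)$.
  The two agree if $|S\cap O|\leq k/L$.
  They also agree if $|S|\geq Lk$, because $e^{-(L-1)}\leq1/L$.
  For a fixed $S$ with $|S|<Lk$, the mean of $|S\cap O|$ is at most $k/(2L)$.
  Hoeffding's inequality for sampling without replacement then bounds the
  probability of disagreement by $e^{-k/(2L^2)}$.
  Suppose that the algorithm makes $Q$ queries, and count its output as one
  more.
  Except with probability $(Q+1)e^{-k/(2L^2)}$, we obtain
  $f_\alpha(A)\leq f(A)\leq(1-\nu/e)k$.
  On the other hand, $u(1)\leq1/L$ gives $f(O)\geq(1-1/L)k$, so
  $\OPT_\beta\geq(1-1/L)k-\beta$.
  Taking $L$ and then $k$ large finishes the proof.
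\end{proof}

For $\nu=1$, letting $\sigma\to0$ gives $U=\min\{1-1/e,\ 1-\theta\}$.
Hence Theorem~\ref{thm:known} is optimal for general objectives at every value of
$\alpha/\beta$.
The two theorems also match for every $\nu$ when $\theta\leq1-\nu+\nu/e$, where
both give $1-\nu/e$, and when $\theta=1$, where both give $1-\nu$.
In particular, general objectives admit no constant ratio when $\alpha=\beta$.
In the remaining cases, $\sigma=1-\nu$ gives
$U\leq(1+\nu)(1-\nu\theta)\leq2(2-\nu-\theta)$, so the theorems differ by at most
a factor of two.

Lemma~\ref{lem:hidden} also limits Corollary~\ref{cor:random}.
Let $\nu=1$ and $m=k/L$, and let $\alpha$ be uniform on $\{0,\dots,k-1\}$.
Averaging \eqref{eq:hidden_alg} and \eqref{eq:hidden_opt} over $\alpha$ gives
$\E f_\alpha(A)\leq m(\frac12+\frac1{2k}+\frac3L)$ and
$\E f_\alpha(O)\geq m(1-\frac1L)$.
No algorithm with polynomially many queries can therefore guarantee a constant
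ratio above $1/2$, even if it knows the distribution.

Finally, consider Theorem~\ref{thm:unknown} with $\nu=1$.
For $\alpha/\beta\geq1/2$ it matches Theorem~\ref{thm:hardness}, so in that range
knowledge of $\alpha$ and $\beta$ does not improve the ratio.
The next statement shows that keeping this optimal ratio forces the value $1/2$
in the other range, regardless of computation.

\begin{proposition}[Limit for a single solution]
  \label{prop:half}
  Fix $\epsilon\in(0,1/2)$ and integers $0\leq\alpha\leq\beta$.
  For each large $k$ there is an instance with a uniform matroid of rank $k$ in
  which every feasible $A$ that satisfies
  \begin{align}
    f_{\alpha'}(A)\geq(1-\epsilon)(1-\alpha'/\beta')\,\OPT_{\beta'}
    \quad\mbox{whenever } 0<\beta'/2\leq\alpha'\leq\beta'
    \label{eq:assumed}
  \end{align}
  has $f_\alpha(A)\leq\bigl(\frac{1}{2-2\epsilon}+o(1)\bigr)\OPT_\beta$ as
  $k\to\infty$.
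\end{proposition}
\begin{proof}
  Let $\ground$ consist of disjoint sets $C$ and $P$ of size $k$, and define
  \begin{align}
    f(S)=k\min\{1,|S\cap C|\}+(1-2\epsilon)|S\cap P|.
  \end{align}
  Put $j=\lceil1/\epsilon\rceil$, $\alpha'=k-j$, and $\beta'=k-1$, with
  $k\geq2j$.
  The set $C$ shows that $\OPT_{\beta'}\geq k$, so \eqref{eq:assumed} gives
  \begin{align}
    f_{\alpha'}(A)\geq(1-\epsilon)(j-1)\geq(1-\epsilon)^2j>(1-2\epsilon)j.
  \end{align}
  If $A$ contained $j$ elements of $P$, the adversary could leave only those,
  contradicting this bound.
  Hence $f_\alpha(A)\leq f(A)\leq k+j$.
  Selecting $\beta+1$ elements of $C$ and $k-\beta-1$ elements of $P$ shows that
  $\OPT_\beta\geq k+(1-2\epsilon)(k-2\beta-1)$, and the claim follows.
\end{proof}

\section{Conclusion}

Resilient submodular maximization over a matroid needs an assumption such as
bounded curvature when a solution must match the optimum at one exact attack
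size.
Any constant margin in that size yields a constant ratio for all objectives, and
the best such ratio is $\min\{1-1/e,\ 1-\alpha/\beta\}$.
For margins of up to a factor of two, one solution attains this ratio at all
attack sizes simultaneously.

Two gaps remain.
For $0<\nu<1$ and $1-\nu+\nu/e<\alpha/\beta<1$, we have determined the best ratio
only to within a factor of two.
For a random number of removals with a nonincreasing distribution, it lies
between $1/3$ and $1/2$.
Our algorithms also rely on repeated submodular minimization, and cheaper or
distributed ways to maintain the shares would be valuable for planning with teams
of robots.

\end{document}
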